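# Data-Driven Adjustment for Treatments That Are Never Observed Together

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven adjustment rules certify a causal effect without knowledge of the causal graph. To obtain the joint effect of several treatments, existing rules need a study that records all of them on the same units. We show that observational studies recording one treatment each can be enough. We consider finite-valued variables, pre-treatment covariates and hidden variables with an arbitrary joint law, and treatment and outcome mechanisms outside a null set. Treatments may cause one another and share hidden causes. When our rules apply, they return the joint effect, with all its interactions, by solving linear equations. Let $D$ be the number of treatment combinations. If the studies sample one population and the outcome has more than $D/2$ levels, the rules apply whenever a joint study would certify the effect through a witness of rank $D$. If every treatment is known to affect the outcome directly, we find the exact number of outcome levels that any sound method needs for this guarantee. For $k$ binary treatments it is $\lceil 2^k/k\rceil$.

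## 1 Introduction

Covariate adjustment removes confounding only if the right covariates are chosen. Given a causal graph, graphical criteria settle this choice [17, 18]. Entner, Hoyer, and Spirtes (EHS) [3] showed that the data can sometimes settle it instead. Their rule looks for a covariate, called a *witness*, whose association with the outcome disappears given the treatment. Later work made the search local and relaxed its ordering assumptions [12, 13].

LaPlante, Triantafillou, and Perković (LTP) [11] extended this approach to multiple treatments. Their rules, R1 Build and R1 Combine, assemble a joint adjustment set $\mathbf Z$ one treatment at a time. The resulting formula still contains $f(y\mid x_1,\dots,x_k,\mathbf z)$, so one study must record every treatment.

Often no such study exists. One registry records one drug, another records a second drug, and their records cannot be linked. This appears to leave interactions out of reach, since no record shows who took both drugs. It also prevents any direct test of an independence given both drugs.

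We show that the joint effect can nevertheless be computed and certified. For finite-valued variables, pre-treatment covariates and hidden variables, and almost all treatment and outcome mechanisms, we prove the following.

1. **Certification.** Rank conditions on the separate studies certify the joint effect and recover the unobserved joint law of the treatments (Theorem 6). Further rules detect treatments with no direct effect and allow the studies to sample different populations (Theorems 7 and 8).
2. **Matching a joint study.** If the variables have enough levels, these rules succeed in every graph where R1 Build succeeds on joint data (Theorem 9 and Corollary 10). They also succeed in a graph where both rules of LTP fail.
3. **An exact threshold.** Suppose treatment $i$ has $d_i$ levels and all treatments are known to act directly. Our rule needs $\lceil\prod_i d_i/\sum_i(d_i-1)\rceil$ outcome levels, and no sound method gives the same guarantee with fewer (Theorem 11). Without that knowledge, one more level suffices for such models.

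Earlier work on combining studies reaches different conclusions. Causal discovery from overlapping datasets constrains the graph [22], and the causal marginal problem constrains the set of compatible causal models [6]. Joint effects can be identified from single-treatment experiments under additivity assumptions, with all treatments recorded [9, 19]. Cross and Manski [2] use an assumed exclusion restriction to recover a regression on variables that are not observed with the outcome.

The closest algebraic results concern latent class models [1, 7, 10]. In particular, Kargas et al. [8] recover a joint law from three-variable margins, and Sørensen and De Lathauwer [21] study tensor decompositions with one known factor. Our factorization is of that type, and we do not claim its uniqueness as new. Those results assume that the factorization describes the true law. We prove that this assumption, and the causal meaning of the factors, can be certified from the separate studies.

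Section 2 gives definitions and Section 3 reviews what a joint study can do. Section 4 presents our rules, Section 5 determines when they apply, and Section 6 discusses limitations. Full proofs are in the supplement.

## 2 Preliminaries

**Variables.** All variables take finitely many values. The pre-treatment variables $\mathbf H$ have an arbitrary joint law. Some are observed *covariates*, and the rest are hidden. Treatment $X_i$ has $d_i\ge2$ levels, for $i=1,\dots,k$. The outcome $Y$ has $m\ge2$ levels.

**Causal Models.** Each treatment has parents among $\mathbf H$ and the other treatments, with no directed cycle. The outcome has no children. Its parents are $\mathbf U\subseteq\mathbf H$ and the treatments $\mathbf X_P$, where $P\subseteq\{1,\dots,k\}$. The analyst does not know the parent sets or the causal order of the treatments.

We write $\theta=(\theta_1,\dots,\theta_k,\theta_Y)$ for the conditional probability tables of the treatments and outcome. These range over the set $\Theta$ of strictly positive tables. For $\mathbf Z\subseteq\mathbf H$, an intervention on any set of treatments containing $\mathbf X_P$ gives

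$$f(y\mid do(\mathbf x),\mathbf z)=\sum_{\mathbf u}f(\mathbf u\mid\mathbf z)\,\theta_Y(y\mid\mathbf x_P,\mathbf u).\tag{1}$$

**Studies.** Study $i$ supplies the law of the covariates, $X_i$, and $Y$. Except where stated, all studies sample the same population. Throughout, $\mathbf W$ and $\mathbf Z$ are disjoint sets of covariates, and $\mathbf z$ ranges over values of positive probability.

**Stability.** Fix the parent sets and the law of $\mathbf H$. The conditions in Definition 3 and Theorems 6–8 have finitely many instances, one for each choice of covariates, stratum, treatments, and levels. We call $\theta$ *stable* if every instance that holds at $\theta$ holds on a neighborhood of $\theta$. This is Pearl's notion of stability [17], applied to rank conditions as well as independencies. Like faithfulness [14], it fails only on a null set.

**Lemma 1.** *Almost every $\theta\in\Theta$ is stable.*

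**Proof.** By the Tarski–Seidenberg theorem, each instance holds on a semialgebraic subset of $\Theta$. Such a set differs from its interior by a null set. ∎

## 3 Insights from Existing Work

### 3.1 The Original Rule

We recall the first rule of LTP. For $k=1$ it is the rule of EHS.

**Theorem 2 (R1 Build; Theorem 5 of [11]).** *In a faithful causal model, suppose the covariates precede $X_1<\dots<X_k<Y$ in a causal ordering. Suppose covariates $W_1,\dots,W_k\notin\mathbf Z$ satisfy, for every $i$,*

- *(i) $W_i\not\perp\!\!\!\perp Y\mid\mathbf Z,X_1,\dots,X_{i-1}$, and*
- *(ii) $W_i\perp\!\!\!\perp Y\mid\mathbf Z,X_1,\dots,X_i$.*

*Then $\mathbf Z$ is an adjustment set for the joint effect of $\mathbf X$ on $Y$.*

### 3.2 A Benchmark

We will compare separate studies with the following condition on a joint study.

**Definition 3 (Full Witness).** $\mathbf W$ is a *full witness* for $\mathbf Z$ if $\mathbf W\perp\!\!\!\perp Y\mid\mathbf X,\mathbf Z$ and, for every $\mathbf z$, the matrix $[f(\mathbf w,\mathbf x\mid\mathbf z)]_{\mathbf w,\mathbf x}$ has rank $\prod_i d_i$.

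**Lemma 4 (Joint-Study Benchmark).**

- *(a) If $\theta$ is stable and $\mathbf W$ is a full witness for $\mathbf Z$, then $\mathbf U\perp\!\!\!\perp(\mathbf W,\mathbf X)\mid\mathbf Z$. Hence adjustment for $\mathbf Z$ gives the joint effect.*
- *(b) Suppose a DAG of the form in Section 2 satisfies the conditions of Theorem 2, read as d-separations and d-connections. Let the variables in $\mathbf Z$ have at least two levels, and the other pre-treatment variables sufficiently many. Then $\{W_1,\dots,W_k\}$ is a full witness for $\mathbf Z$ for almost all tables of the DAG.*

Both parts of Definition 3 involve all treatments at once. Our task is to verify them without observing any two treatments together.

## 4 Extension to Separate Studies

### 4.1 Fusing Studies

Let $J$ be a nonempty set of treatment indices, and let $\mathcal X_J$ be the set of values of $\mathbf X_J$. Write

$$D=\prod_{i\in J}d_i,\qquad s=\sum_{i\in J}(d_i-1).$$

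For $x,t\in\mathcal X_J$, let $e_t$ be the vector with entries $\mathbb 1(t_i=b)$, indexed by $i\in J$ and levels $b$ of $X_i$. Let $v_{x,t}\in\mathbb R^s$ be $e_t$ with the coordinates $(i,x_i)$ deleted. Thus $v_{x,x}=0$.

**Definition 5 (Identifying and Separating Families).** Let $(q_t)_{t\in\mathcal X_J}$ be vectors whose entries sum to one. The family is *identifying* if, for every $x$, the $D-1$ vectors $v_{x,t}\otimes q_t$, $t\ne x$, are linearly independent. It is *separating* if, for all $x\ne x'$, these vectors together with $v_{x,x'}\otimes q_x$ are linearly independent.

For two binary treatments and a binary outcome, a family is separating exactly when its four members are distinct.

**Theorem 6 (R1 Fuse).** *Let $\theta$ be stable and $J\supseteq P$; the choice $J=\{1,\dots,k\}$ is always allowed. Suppose that for every $\mathbf z$ there are vectors $\alpha_x$ and $q_x$, $x\in\mathcal X_J$, satisfying the following.*

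*(i) The $\alpha_x$ are linearly independent, and for all $i\in J$ and all $b,\mathbf w,y$,*

$$f(\mathbf w,X_i=b,y\mid\mathbf z)=\sum_{x:\,x_i=b}\alpha_x(\mathbf w)\,q_x(y).\tag{2}$$

*(ii) The family $(q_x)$ is separating.*

*(iii) Either $J=P$, or $(q_x)$ is identifying after some two levels of $Y$ are merged.*

*Then, in each stratum,*

$$f(\mathbf w,x,y\mid\mathbf z)=\alpha_x(\mathbf w)q_x(y)\qquad\text{and}\qquad f(y\mid do(x),\mathbf z)=q_x(y).$$

*Averaging $q_x$ over $f(\mathbf z)$ therefore gives the joint effect.*

**Proof Sketch.** Equation (2) fixes the rank of certain observable matrices. We perturb one row of $\theta_Y$ at a time and show that these ranks increase unless (2) reflects the true joint law. The resulting rank constraints are polynomial identities in $\theta$. They therefore hold under intervention, which rules out confounding. See Supp. B.

The first option in (iii) is background knowledge. The second is a condition on the data. For one binary treatment, the theorem's conditions are those of EHS within each stratum.

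The rule can be checked by linear algebra. Let $N_x$ be the matrix with entries $f(\mathbf w,X_i=b,y\mid\mathbf z)$, with rows $\mathbf w$ and columns $(i,b,y)$ for $i\in J$ and $b\ne x_i$. Under (i) and (ii),

$$N_x=\sum_{t\ne x}\alpha_t\,(v_{x,t}\otimes q_t)^\top,\qquad\operatorname{rank}N_x=D-1.\tag{3}$$

Solve for signed weights $h$ with $h^\top N_x=0$ and $\sum_{\mathbf w}h(\mathbf w)f(\mathbf w\mid\mathbf z)=1$. By (2) and (3), these equations say that $h^\top\alpha_t=\mathbb 1(t=x)$. Hence

$$q_x(y)=\sum_{\mathbf w}h(\mathbf w)f(\mathbf w,y\mid\mathbf z).$$

Once the $q_x$ are known, (2) is linear in the $\alpha_x$. The weights resemble the bridge functions of proximal inference [15]. They cancel, in every study and at every outcome level, the units whose recorded treatment differs from $x$.

**Example 1 (An Interaction from Two Registries).** Let $\mathbf Z=\emptyset$, and let $W$ index four hospitals of equal size. Two binary drugs are known to act directly on a binary outcome. The registries report $f(x_i,y\mid w)$ in percent, in the order $(x_i,y)=(0,0),(0,1),(1,0),(1,1)$.

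| Hospital | Registry 1 | Registry 2 |
|---|---|---|
| 1 | 70, 10, 10, 10 | 71, 9, 9, 11 |
| 2 | 16, 4, 58, 22 | 65, 15, 9, 11 |
| 3 | 58, 22, 10, 10 | 17, 3, 51, 29 |
| 4 | 16, 4, 22, 58 | 17, 3, 21, 59 |

Combining the rows with coefficients $(-1,-1,-1,9)/6$ gives $(0,0,20,80)$ in both registries. Permuting the coefficients isolates the other three combinations, and (i) and (ii) hold. Under stability, the causal risks are 10% with neither drug, 20% with the first, 30% with the second, and 80% with both. Additivity would have predicted 40%.

Some assumption like stability is unavoidable. Adding $\varepsilon(-1)^{x_1+x_2}$ to $f(w,x_1,x_2,y)$ at one pair $(w,y)$ preserves both registries. The new law is generated by a complete DAG with a different joint effect.

### 4.2 Removing Treatments

The proof of Theorem 6 shows that its conditions force $J=P$. We therefore need a way to remove treatments with no direct effect. For a fixed $\mathbf z$, let $V_{i,b}\subseteq\mathbb R^m$ be the span of the vectors $f(\mathbf w,X_i=b,\cdot\mid\mathbf z)$ as $\mathbf w$ varies.

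**Theorem 7 (R2 Span).** *Let $\theta$ be stable. If $V_{i,b}\subseteq V_{i,b'}\ne\mathbb R^m$ for some $\mathbf z$ and some $b\ne b'$, then $X_i$ is not a parent of $Y$.*

This rule uses study $i$ alone. It can apply even when $X_i$ affects $Y$ through treatments which that study does not record.

### 4.3 Studies from Different Populations

Now let study $i$ have its own law of $\mathbf H$, its own witness set $\mathbf W_i$, and density $f_i$. The populations share the parent sets, the table $\theta_Y$, and the support of $\mathbf Z$. Treatment tables may be shared or study-specific, in any fixed pattern, and $\theta$ lists the distinct tables.

**Theorem 8 (R1 Intersect).** *Let $\theta$ be stable, $J\supseteq P$, and $m>D$. Suppose that for every $\mathbf z$ there are linearly independent vectors $q_x$, each summing to one, and for each $i\in J$ linearly independent vectors $\alpha^i_x$, such that*

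$$f_i(\mathbf w_i,X_i=b,y\mid\mathbf z)=\sum_{x:\,x_i=b}\alpha^i_x(\mathbf w_i)\,q_x(y).\tag{4}$$

*Then $f_i(\cdot\mid do(x),\mathbf z)$ is the same for all $i\in J$. It is the unique vector summing to one in*

$$\bigcap_{i\in J}V_{i,x_i}.$$

Each study contributes a subspace, and the joint effect is found where they meet. The studies need no covariates in common beyond $\mathbf Z$.

## 5 When the Rules Apply

In this section, $D$ and $s$ refer to all $k$ treatments, and the studies sample one population.

### 5.1 Matching a Joint Study

**Theorem 9 (Separate Studies Suffice).** *For almost every $\theta$ at which $\mathbf W$ is a full witness for $\mathbf Z$, the following hold.*

- *(a) If $m>D/2$, then R2 Span removes exactly the treatments outside $P$. If any remain, R1 Fuse applies to them through the second option in (iii). If none remain, the joint effect is $f(y)$.*
- *(b) Suppose every treatment is a parent of $Y$. Then conditions (i) and (ii) of R1 Fuse hold if $ms\ge D$. The second option in (iii) also holds if $(m-1)s\ge D-1$.*

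**Proof Sketch.** Lemma 4(a) gives the factorization. The matroid union theorem determines when a generic family is identifying or separating. See Supp. C.

Lemma 4(b), Theorem 9(a), and Fubini's theorem give the following.

**Corollary 10.** *Consider a DAG satisfying the assumptions of Lemma 4(b), with $m>D/2$. For almost all its tables, the effect that R1 Build identifies from a joint study is certified and computed from the $k$ separate studies. The order of the treatments need not be known.*

**Example 2 (Beyond R1 Build and R1 Combine).** Consider the DAG with edges $V_3\to X_1$, $V_3\to X_2$, $X_1\to X_2$, and $V_i\to X_i$, $V_i\to Y$, $X_i\to Y$ for $i=1,2$. It belongs to the class in Example 10 of LTP. Neither of their rules applies, since no covariate can be separated from $Y$ by $X_1$ and other covariates.

Let the treatments be binary, and let $V_3$ have four levels. Then $V_3$ is generically a full witness for $\{V_1,V_2\}$. With three outcome levels, R1 Fuse generically certifies the joint effect from the two separate studies.

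### 5.2 The Number of Outcome Levels

A *procedure* is a Borel map that takes the $k$ study laws and either returns a joint effect or abstains. Consider DAGs of the form in Section 2 in which every treatment is a parent of $Y$. We call a procedure *sound* if, for each such DAG and all state spaces, it returns a wrong effect only on a null set of tables. Here the tables include those of $\mathbf H$. By Theorem 6 and Fubini's theorem, R1 Fuse with $J=P=\{1,\dots,k\}$ is sound.

Let $\mathcal D_0$ have one covariate $W$, edges $W\to X_i\to Y$ for all $i$, and edges $X_i\to X_j$ for $i<j$.

**Theorem 11 (Exact Threshold).**

- *(a) If $ms\ge D$ and $W$ has at least $D$ levels, R1 Fuse returns the joint effect for almost all tables of $\mathcal D_0$.*
- *(b) If $ms<D$, every sound procedure abstains for almost all tables of $\mathcal D_0$, however many levels $W$ has.*

**Proof Sketch.** Below the threshold, a hidden confounder with $D$ levels reproduces the same studies on a set of positive measure. See Supp. C.

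For $2,3,4,5,6$ binary treatments, the thresholds are $2,3,4,7,11$ outcome levels. A joint study with a full witness needs only two levels for any $k$.

## 6 Discussion

Our results show that a witness can replace the joint measurement of treatments as well as knowledge of the graph. They have three limitations.

First, stability concerns rank constraints, so it does not follow from faithfulness. We also assume that hidden variables precede treatment. A hidden mediator can be absorbed into the mechanisms of its children [4], but stability must then hold for the resulting tables. A mediator with few levels can violate this.

Second, we do not claim to find every effect that separate studies determine. Theorem 9 requires a full witness, and we have not matched R1 Combine in all models. When direct action is not known, our upper and lower bounds on $m$ can differ by one.

Third, these are population results. The linear systems grow with $D$ and may be poorly conditioned, and the analyst must still search for $\mathbf W$ and $\mathbf Z$. Finite-sample tests, continuous treatments, and studies recording overlapping groups of treatments are left for future work.

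# Supplement

## A Further Preliminaries

We fix a stratum $\mathbf z$ and omit it from the notation. Every joint probability in this stratum is a polynomial in $\theta$. A polynomial identity that holds on a nonempty open subset of $\Theta$ holds for all tables, including those with zeros. We write $\delta_y$ for the point mass at $y$.

### A.1 Supporting Results

The first lemma is standard for spaces of matrices of bounded rank [5].

**Lemma 12 (Rank Perturbation).** *Suppose $\operatorname{rank}(N+\varepsilon N')\le\operatorname{rank}N$ for all small $\varepsilon>0$. If $h^\top N=0$, then $h^\top N'$ lies in the row space of $N$.*

**Proof.** Choose rows forming a basis of the row space of $N$. The corresponding rows of $N+\varepsilon N'$, together with $h^\top N'=\varepsilon^{-1}h^\top(N+\varepsilon N')$, are linearly dependent. Let $\varepsilon\to0$. ∎

**Lemma 13 (No Confounding).** *Suppose that on a nonempty open subset of $\Theta$, the matrix $[f(\mathbf w,x,\mathbf u)]_{\mathbf w,\mathbf u}$ has rank at most one for every $x\in\mathcal X_J$. Then $\mathbf U\perp\!\!\!\perp(\mathbf W,\mathbf X_J)$ at every $\theta$ where the vectors $[f(\mathbf w,x)]_{\mathbf w}$ are linearly independent.*

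**Proof.** The $2\times2$ minors vanish for all tables. Hence $f(\mathbf w,x,\mathbf u)=f(\mathbf w,x)f(\mathbf u\mid x)$. Replacing the tables of $\mathbf X_J$ by point masses at $x$ turns the matrix into $[f(\mathbf w,\mathbf u)]$, so $\mathbf W\perp\!\!\!\perp\mathbf U$. Therefore

$$\sum_x f(\mathbf w,x)\,[f(\mathbf u\mid x)-f(\mathbf u)]=0.$$

Linear independence gives $f(\mathbf u\mid x)=f(\mathbf u)$. ∎

The next proof uses matroid union to compute a generic rank, as in rigidity theory [23].

**Lemma 14 (Generic Families).** *For almost every family $(q_t)$ of probability vectors on $m\ge1$ levels and every $x$, the vectors $v_{x,t}\otimes q_t$, $t\ne x$, have rank $\min(D-1,ms)$. If $ms\ge D$, almost every family is separating.*

**Proof.** Fix $x$ and a subspace $L\subseteq\mathbb R^s$ of dimension $r\ge1$. Some $r$ coordinates determine the vectors of $L$. Suppose $r_i$ of them belong to $X_i$. Each $v_{x,t}$ has at most one nonzero entry per treatment. So $L$ contains at most $\pi=\prod_i(1+r_i)$ of these vectors, counting $v_{x,x}=0$. We claim that

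$$\frac{\pi-1}{r}\le\frac{D-1}{s},\qquad\frac{\pi}{r}\le\max\Big(2,\frac Ds\Big).\tag{5}$$

If only one $r_i$ is positive, the left sides are $1$ and at most $2$, and (5) holds since $s\le D-1$. Otherwise $r\ge1+r_i$ for every $i$. Raising $r_i$ by one adds $\pi/(1+r_i)\ge\pi/r$ to both numerators and one to the denominator, so neither ratio decreases. Raising every $r_i$ to $d_i-1$ proves (5).

We now use the matroid union theorem [16]. For a finite list $E$ of vectors, the largest sublist that splits into $m$ linearly independent classes has size

$$\min_{A\subseteq E}\big(|E\setminus A|+m\operatorname{rank}A\big).$$

Take $E=(v_{x,t})_{t\ne x}$. By (5), a sublist of rank $r$ has at most $r(D-1)/s$ members. The minimum is therefore at least $\min(D-1,ms)$. Setting $q_t=\delta_y$ on class $y$ gives that many independent tensors. The corresponding minor is a nonzero polynomial in the family, so it is nonzero almost everywhere. The matching upper bound on the rank is immediate.

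If $ms\ge D$, then $m\ge2$. Add to $E$ a second copy of $v_{x,x'}$, paired with the unused vector $q_x$. By (5), a sublist of rank $r$ now has at most $\pi\le mr$ members. The whole list thus splits into $m$ independent classes, and the same argument applies. ∎

### A.2 Proof of Lemma 4

**(a)** By stability, $\mathbf W\perp\!\!\!\perp Y\mid\mathbf X$ holds on an open set, and hence for all tables. For each $\mathbf u$, choose $\theta_Y$ so that $Y$ indicates whether $\mathbf U=\mathbf u$. This gives $\mathbf W\perp\!\!\!\perp\mathbf U\mid\mathbf X$ for all treatment tables. Apply Lemma 13 and (1).

**(b)** Two nodes are d-connected given $S$ exactly when some walk between them is *open*, meaning that its colliders lie in $S$ and its non-colliders do not [20]. Let $S_i=\mathbf Z\cup\{X_1,\dots,X_i\}$.

By condition (i) of Theorem 2, some walk from $W_i$ to $Y$ is open given $S_{i-1}$. By condition (ii), it contains $X_i$. For $l\ge i$, an edge of the walk out of $X_l$ starts a directed stretch that cannot end at a collider or at $W_i$. It must run to $Y$. The walk is therefore a walk $p_i$ into $X_i$, followed by a directed path to $Y$. Any other treatments on $p_i$ are colliders $X_l$ with $l<i$.

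Suppose $X_l$ is the last such collider. Follow $p_l$ to $X_l$, then continue along the present walk to $Y$. The result is open given $S_l$, contradicting (ii). Thus $p_i$ contains no other treatment, and its colliders lie in $\mathbf Z$.

Next, suppose a walk from $W_i$ to $Y$ is open given $S_k$. If it contains a treatment later than $X_i$, stop at the first such node and follow a directed path to $Y$. Whether or not it does, we obtain a walk open given $S_i$, contradicting (ii). This proves the independence in Definition 3.

For the rank condition, it suffices to find one choice of tables with a nonzero maximal minor. Give each non-collider occurrence of a pre-treatment variable on $p_i$, including the endpoint $W_i$, its own coordinate with $d_i$ values. This coordinate copies its parent on the walk if it has one, and is independently uniform otherwise. Let $X_i$ copy its predecessor on $p_i$.

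Let each variable in $\mathbf Z$ take its value in $\mathbf z$ exactly when the two neighboring coordinates agree at each of its collider occurrences. Given $\mathbf Z=\mathbf z$, the vector $\mathbf X$ is then uniform and is a function of $(W_1,\dots,W_k)$. The rank is full. ∎

## B Proofs for Section 4

### B.1 Main Results

**Proof of Theorem 6 (R1 Fuse).** Let $\mathcal O$ be an open neighborhood of $\theta$ on which the conditions hold. Each step below applies at every point of $\mathcal O$. By (3), the column space of $N_x$ is $A_x=\operatorname{span}\{\alpha_t:t\ne x\}$.

*Step 1: $J=P$.* Assume the second option in (iii), with merged levels $y,y'$. Let $\mathbf F=(\mathbf X_P,\mathbf U)$, and fix a value $\phi$ of $\mathbf F$. Add $\varepsilon(\delta_y-\delta_{y'})$ to row $\phi$ of $\theta_Y$.

The merged version of $N_x$ does not change, and by (iii) its column space is $A_x$. The perturbed $N_x$ has rank $D-1$, so its column space is also $A_x$. Its column $(i,b,y)$ has changed by $\varepsilon[f(\mathbf w,X_i=b,\phi)]_{\mathbf w}$. This vector therefore lies in

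$$\bigcap_{x:\,x_i\ne b}A_x=\operatorname{span}\{\alpha_t:t_i=b\}.$$

Summing over $b$, we can write $f(\mathbf w,\phi)=\sum_t\alpha_t(\mathbf w)\rho_t(\phi)$. The coefficients are unique, so

$$f(\mathbf w,X_i=b,\phi)=\sum_{t:\,t_i=b}\alpha_t(\mathbf w)\rho_t(\phi).$$

Multiplying by $\theta_Y$ and comparing with (2) gives $\rho_t\theta_Y=q_t$. Thus each $\rho_t$ sums to one. The family $(\rho_t)$ is separating, since any linear dependence would pass to $(q_t)$. Lemma 15 below now gives $J=P$.

*Step 2: the factorization is the joint law.* Fix $x'\in\mathcal X_J$ and $\mathbf u$, and let $g=[f(\mathbf w,x',\mathbf u)]_{\mathbf w}$. For any $x\ne x'$, add $\varepsilon(q_x-q_{x'})$ to row $(x',\mathbf u)$ of $\theta_Y$. This changes $N_x$ by

$$\varepsilon\,g\,\big(v_{x,x'}\otimes(q_x-q_{x'})\big)^\top.$$

By (ii), the second factor is outside the row space of $N_x$. Lemma 12 gives $h^\top g=0$ whenever $h^\top N_x=0$, so $g\in A_x$. Since this holds for all $x\ne x'$, the vector $g$ is a multiple of $\alpha_{x'}$.

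We may therefore write $f(\mathbf w,x,\mathbf u)=\alpha_x(\mathbf w)r_x(\mathbf u)$. Computing $f(\mathbf w,y)$ from this expression and from (2) gives

$$q_x=\sum_{\mathbf u}r_x(\mathbf u)\,\theta_Y(\cdot\mid x,\mathbf u).$$

Hence $r_x$ sums to one, $\alpha_x(\mathbf w)=f(\mathbf w,x)$, and $f(\mathbf w,x,y)=\alpha_x(\mathbf w)q_x(y)$.

*Step 3: the factors are causal.* Step 2 verifies the hypotheses of Lemma 13. Thus $r_x(\mathbf u)=f(\mathbf u)$, and (1) gives $q_x=f(\cdot\mid do(x))$. ∎

**Proof of Theorem 7 (R2 Span).** Suppose $X_i$ is a parent of $Y$. Choose a parent configuration $\phi$ with $X_i=b$, and a value $\mathbf w$ with $f(\mathbf w,\phi)>0$. Perturb row $\phi$ of $\theta_Y$ in any direction $\eta$ whose entries sum to zero.

The space $V_{i,b'}$ is unchanged, while $f(\mathbf w,X_i=b,\cdot)$ moves by a nonzero multiple of $\eta$. By stability, $\eta\in V_{i,b'}$. This space also contains a vector with positive sum, so it equals $\mathbb R^m$, a contradiction. ∎

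**Proof of Theorem 8 (R1 Intersect).** By (4), $V_{i,b}=\operatorname{span}\{q_x:x_i=b\}$. The intersection is therefore the line through $q_x$. It remains to show that $q_x$ is causal. We work throughout an open set on which the conditions hold.

Let $\mathbf F=(\mathbf X_P,\mathbf U)$. Stack the rows $[f_i(\mathbf w_i,X_i=b,\phi)]_\phi$, $i\in J$, into a matrix $T$. Then $T\theta_Y$ has row space $V=\operatorname{span}\{q_x\}$, of dimension $D<m$.

Suppose $r=h^\top T\ne0$ and $r\theta_Y=0$. By Lemma 12, $rG\in V$ for every matrix $G$ with zero row sums. Then $V$ contains every vector summing to zero, as well as $q_x$, so $V=\mathbb R^m$. This is impossible. Hence multiplication by $\theta_Y$ is injective on the row space of $T$. Pulling back, (4) holds with $\mathbf F$ in place of $Y$ and with linearly independent vectors $\rho_x$, each summing to one.

We show by induction on $|J|$ that such a factorization on an open set forces $\mathbf X_J\subseteq\mathbf F$. Let $X_j$ be last among $\mathbf X_J$ in a causal order.

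Suppose $X_j\notin\mathbf F$. Change its table in study $j$ so that level $b$ is replaced by $b'\ne b$ with probability $\varepsilon$. The matrix $[f_j(\mathbf w_j,X_j=b',\phi)]$ then has rank $2D/d_j$, whereas the factorization requires rank $D/d_j$. Thus $\mathbf F=(X_j,\mathbf F')$, and study $j$ shows that $\rho_x=\delta_{x_j}\otimes\rho'_x$.

If $|J|>1$, fix $i\in J\setminus\{j\}$ and levels $c,b$. The matrix $[f_i(\mathbf w_i,X_i=c,X_j=b,\phi')]$ has rank at most $D/(d_id_j)$ on an open set, hence for all tables. Replacing the table of $X_j$ by the point mass at $b$ gives the same bound for $[f_i(\mathbf w_i,X_i=c,\phi')]$. Since the $\alpha^i_x$ are independent, it follows that

$$\operatorname{span}\{\rho'_x:x_i=c\}=\operatorname{span}\{\rho'_x:x_i=c,\ x_j=b\}\quad\text{for every }b.$$

Intersecting over $i\ne j$ shows that $\rho'_x$ does not depend on $x_j$. Summing over $x_j$ gives a factorization of the same kind for $J\setminus\{j\}$ and $\mathbf F'$. This completes the induction.

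Now $J=P$, so $\rho_x=\delta_x\otimes r_x$ and $f_i(\mathbf w_i,x,\mathbf u)=\alpha^i_x(\mathbf w_i)r_x(\mathbf u)$. Lemma 13 gives $r_x(\mathbf u)=f_i(\mathbf u)$ in each population. Apply (1). ∎

### B.2 Supporting Result

Let $\mathbf F$ consist of pre-treatment variables and members of $\mathbf X_J$. We say that $(J,\mathbf F)$ *factors* if (2) holds with $\mathbf F$ in place of $Y$, with linearly independent $\alpha_t$ and a separating family $(\rho_t)$.

**Lemma 15.** *If $(J,\mathbf F)$ factors on a nonempty open subset of $\Theta$, then $\mathbf X_J\subseteq\mathbf F$.*

**Proof.** We use induction on $|J|$. Let $X_j$ be last among $\mathbf X_J$ in a causal order.

*First, $X_j\in\mathbf F$.* Suppose not. Choose $x,x'$ that differ only at $j$, and define $N_x$ with $\mathbf F$ in place of $Y$. Change $\theta_j$ so that $x_j$ is replaced by $x'_j$ with probability $\varepsilon$. No other variable appearing in $N_x$ is a descendant of $X_j$. So $N_x$ changes by $\varepsilon N'$, where

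$$N'=\sum_{t:\,t_j=x_j}\alpha_t\,(v_{x,x'}\otimes\rho_t)^\top.$$

Choose $h$ with $h^\top\alpha_t=\mathbb 1(t=x)$. Lemma 12 puts $v_{x,x'}\otimes\rho_x$ in the row space of $N_x$. This contradicts the separating property.

*Second, $X_j$ can be removed.* Write $\mathbf F=(X_j,\mathbf F')$, and assume $J'=J\setminus\{j\}$ is nonempty. The equations for study $j$ show that $\rho_{t,b}=\delta_b\otimes\rho'_{t,b}$ for $t\in\mathcal X_{J'}$. For each $b$, the family $(\rho'_{t,b})_t$ inherits the separating property.

Let $T_b$ have entries $f(\mathbf w,X_i=c,X_j=b,\phi')$, with rows $\mathbf w$ and columns $(i,c,\phi')$, $i\in J'$. Then

$$T_b=\sum_{t\in\mathcal X_{J'}}\alpha_{t,b}\,(e_t\otimes\rho'_{t,b})^\top.$$

Its rank is at most $D'=D/d_j$ on an open set, hence for all tables. Replacing $\theta_j$ by the point mass at $b$ turns $T_b$ into the original sum $\sum_{b'}T_{b'}$. This sum thus has rank at most $D'$. Since the $\alpha_{t,b}$ are independent, all the vectors $e_t\otimes\rho'_{t,b}$ together span at most $D'$ dimensions.

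Fix $b$, and suppose $\sum_t\lambda_t\,e_t\otimes\rho'_{t,b}=e_x\otimes r$. Deleting the coordinates $(i,x_i)$ and using the identifying property gives $\lambda_t=0$ for $t\ne x$. Taking $r=0$ shows that these $D'$ vectors are independent, so they form a basis of the common span. Taking $r=\rho'_{x,b'}$ then shows that $\rho'_{x,b'}$ is a multiple of $\rho'_{x,b}$. Both sum to one, so they are equal.

Summing over $b$ shows that $(J',\mathbf F')$ factors on the same open set, with independent vectors $\sum_b\alpha_{t,b}$. The induction hypothesis completes the proof. ∎

## C Proofs for Section 5

**Proof of Theorem 9.** By Lemma 1, we may assume $\theta$ is stable. Lemma 4(a) gives

$$f(\mathbf w,\mathbf x,y)=f(\mathbf w,\mathbf x)\,q_{\mathbf x_P}(y),\qquad q_x=\sum_{\mathbf u}f(\mathbf u)\theta_Y(\cdot\mid x,\mathbf u).$$

Sums of the vectors $[f(\mathbf w,\mathbf x)]_{\mathbf w}$ over disjoint nonempty sets of values are linearly independent. Hence (i) holds for $J=P$ whenever $P\ne\emptyset$.

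The map from $\theta_Y$ to $(q_x)$ is affine and onto the set of positive families. The same holds after merging two levels. Preimages of null sets under these maps are null, so Lemma 14 proves (b).

For (a), let $D_P=\prod_{i\in P}d_i$. If $i\notin P$, the same linear independence gives $V_{i,b}=\operatorname{span}\{q_x\}$ for every $b$. This space has dimension at most $D_P\le D/2<m$. So R2 Span removes $X_i$, and by Theorem 7 it removes no parent.

For nonempty $P$, let $s_P=\sum_{i\in P}(d_i-1)$. By Lemma 14, it remains to check that $(m-1)s_P\ge D_P-1$, which also implies $ms_P\ge D_P$.

- If $P$ omits a treatment, then $m-1\ge D_P$.
- If $P$ contains all treatments and $k\ge2$, then $s\ge2$ and $m-1\ge(D-1)/2$.
- If $k=1$, then $s=D-1$.

The inequality holds in each case. ∎

**Proof of Theorem 11.** The positive tables of $\mathcal D_0$ correspond diffeomorphically to pairs $(A,Q)$. Here $A=[f(w,x)]$ is any positive joint law, and $Q=(q_x)$ is any positive family of outcome laws. If $W$ has at least $D$ levels, $A$ has rank $D$ almost everywhere. Theorem 9(b) then proves (a).

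For (b), note that $ms<D$ forces $k\ge2$. Suppose a sound procedure answers on a set of pairs $(A,Q)$ of positive measure. We show that it errs on a set of positive measure in another DAG.

*Step 1: a confounded model.* Collect the studies in the matrix $M=[f(w,X_i=b,y)]$, with rows $w$. In $\mathcal D_0$, we have $M=AR(Q)$, where row $x$ of $R(Q)$ is $e_x\otimes q_x$.

Obtain $\mathcal D_1$ by deleting the edges out of $W$ and adding a hidden variable $L$ with $D$ levels as a parent of every other node. Its tables correspond diffeomorphically to a positive joint law $A'=[f(w,l)]$ and arbitrary positive laws $g_l(x,y)=f(x,y\mid l)$. In this model $M=A'R'$, where row $l$ of $R'$ is

$$\sum_{x,y}g_l(x,y)\,e_x\otimes\delta_y.$$

Let $\mathcal G$ be the set of pairs $(A',R')$ that arise. It is open in its affine hull.

*Step 2: the procedure answers on a positive-measure subset of $\mathcal G$.* By Lemma 14, for almost every $Q$ the vectors $v_{x,t}\otimes q_t$ span $\mathbb R^{ms}$ for every $x$. We restrict to this open set of families.

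Let $B$ range over positive invertible $D\times D$ matrices with row sums one. Define

$$\Psi(A',B,Q)=(A'B,Q),\qquad\Xi(A',B,Q)=(A',BR(Q)).$$

Both images give the same matrix $M$. The image of $\Xi$ lies in $\mathcal G$, as we can take $g_l(x,y)=B_{lx}q_x(y)$.

The map $\Psi$ is a submersion because $B$ is invertible. It is onto, since we may take $B$ near the identity and $A'=AB^{-1}$.

The map $\Xi$ is also a submersion. The derivative of its second component is

$$B\big[(B^{-1}\dot B)R(Q)+R(\dot Q)\big],$$

where $B^{-1}\dot B$ is an arbitrary matrix with zero row sums. Row $x$ inside the brackets thus ranges, independently of the other rows, over

$$\sum_t\lambda_t\,e_t\otimes q_t+e_x\otimes\eta,\qquad\sum_t\lambda_t=0,\quad\sum_y\eta(y)=0.\tag{6}$$

Let $E=\operatorname{span}\{e_t\}$. On $E$, deleting the coordinates $(i,x_i)$ has kernel $\operatorname{span}\{e_x\}$. By our restriction on $Q$, every element of $E\otimes\mathbb R^m$ therefore has the form in (6), apart from the two constraints. Moving a multiple of $q_x$ from $\eta$ into the sum makes $\eta$ sum to zero. If the element's entries sum to zero, then $\sum_t\lambda_t=0$ follows. These elements are exactly the tangent directions of a row of $R'$, so $\Xi$ is a submersion.

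A surjective submersion pulls sets of positive measure back to sets of positive measure. Any submersion pulls null sets back to null sets. Applying these facts to $\Psi$ and $\Xi$, respectively, completes Step 2.

*Step 3: almost all these answers are wrong.* Fix $(A',R')\in\mathcal G$. The laws $(g_l)$ that produce $R'$ form a nonempty, relatively open convex set. The procedure is constant on this set, while the true effect is

$$f(y\mid do(x))=\sum_l f(l)\,\frac{g_l(x,y)}{\sum_{y'}g_l(x,y')}.$$

Fix $l,x,y$, and choose a $2\times2$ square of treatment combinations containing $x$, varying only $X_1$ and $X_2$. Add $\varepsilon$ to $g_l(\cdot,y)$ at $x$ and the opposite corner, and subtract $\varepsilon$ at the other two corners. This preserves $R'$ and strictly changes $f(y\mid do(x))$.

The effect is therefore a nonconstant analytic function on each such convex set. It equals the procedure's answer only on a null subset. By Step 2 and Fubini's theorem, the procedure is wrong on a positive-measure set of tables of $\mathcal D_1$. This contradicts soundness. ∎
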